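\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathbf{e}}

\title{On the Number of Payment Bands in the Periodic Bailout Dividend Problem with Fixed and Convex Transaction Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the bailout dividend problem for a spectrally negative L\'evy process with finite mean. Dividends can be paid at Poisson times of intensity $r$, and a payment of size $l$ is worth $u(l)-\alpha$, with $u$ concave and $\alpha>0$. For linear $u$, Moreno-Franco and P\'erez showed that it is optimal to pay above a single threshold. We prove that this remains true whenever $\alpha\ge\alpha_c:=\sup_l\{u(l)-u'(\infty)l\}$, and that this bound cannot be improved. If $\alpha<\alpha_c$, $u''$ is continuous, negative and bounded, and the surplus has unbounded variation, then the optimal payment region has a number of bands that tends to infinity with $r$. We find the exact asymptotic number of long bands. With a Gaussian component it is an explicit multiple of $r^{1/4}$.
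\end{abstract}

\section{Introduction}

In the bailout version of de Finetti's problem, shareholders collect dividends and must cover every deficit at a cost $\beta>1$ per unit. Its optimal strategies are simple for all spectrally negative L\'evy processes with finite mean. A barrier is optimal in the basic model \cite{APP07}, and also when dividends are restricted to Poisson times \cite{NPYY}. A pair of barriers is optimal when each payment carries a fixed cost \cite{JMP,WWCW}. Moreno-Franco and P\'erez \cite{MP} combined the two frictions, and proved that one should pay down to a level $b_1$ whenever the surplus is observed above a threshold $b_2$. Results of the same shape are available for Markov additive models \cite{Noba} and, under further assumptions, for periodic problems that end at ruin \cite{ALW,KMM}. Without bailouts, the jump distribution can force several payment bands \cite{AM,APP15}.

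In the bailout results above, what shareholders receive is an affine function of the payment. This paper determines how far the theorem of \cite{MP} extends when a payment of size $l$ is worth $u(l)-\alpha$, where $u$ is concave and nondecreasing with $u(0)=0$ and $u(l)\le l$. This covers a progressive tax or any other convex transaction cost with marginal rate in $[0,1]$. The answer depends on
\[
\alpha_c:=\sup_{l\ge0}\{u(l)-u'(\infty)l\}\in[0,\infty].
\]
If $\alpha\ge\alpha_c$, a single threshold is optimal for every such process and every intensity $r$ (Theorem \ref{T1}). The result of \cite{MP} is the case $u(l)=l$, in which $\alpha_c=0$.

Suppose instead that $0<\alpha<\alpha_c$ and that $u''$ is continuous, negative and bounded. Then the threshold structure fails, for all large $r$, for \emph{every} such process of unbounded variation, including Brownian motion with drift. Let $l_*$ maximize $(u(l)-\alpha)/l$, let $q$ be the discount rate, and let $\Phi$ be the right inverse of the Laplace exponent. We show in Theorem \ref{T2} and Corollary \ref{count} that, as $r\to\infty$, the number of payment bands of length at least $l_*/2$ is asymptotic to
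\begin{equation}\label{Nr}
N_r:=\frac{q+r}{\Phi(q+r)}\left(\frac{|u''(l_*)|}{u'(l_*)}\cdot\frac{\Phi'(q+r)}{q}\right)^{1/2}\longrightarrow\infty .
\end{equation}
For example, take $u(l)=(1-\e^{-\nu l})/\nu$ with $0<\nu<1/\alpha$, and a process with Gaussian coefficient $\sigma>0$. Then
\begin{equation}\label{example}
N_r\sim(\nu\sigma/q)^{1/2}\,(r/8)^{1/4}.
\end{equation}
Here $\nu$ may be arbitrarily small, although $\nu\downarrow0$ gives the model of \cite{MP}.

The reason is that a large surplus is distributed in instalments of size close to $l_*$. At a level where $n$ and $n+1$ instalments are equally good, the value of paying has a convex kink of size of order $1/n$. There it is useful to skip an opportunity and see which way the surplus moves. The interest lost by doing so grows linearly in $n$, and the two effects balance at $n=N_r$.

The closest earlier work on nonlinear payouts that we know of is by Thonhauser and Albrecher \cite{TA}, who characterize and compute the value function of a compound Poisson model with fixed costs and power utility, without bailouts. In inventory theory, Lu and Song \cite{LS} partially describe optimal policies under a fixed plus a convex cost, and Xu et al.\ \cite{XYZ} study a Brownian model with a quantity-dependent setup cost. Rossi et al.\ \cite{RCT} give a numerical example in which a capacity constraint disconnects the ordering region. To our knowledge, neither the critical cost nor the growth of the number of bands has been obtained before.

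The proofs proceed in three stages.
\begin{enumerate}
\item[(1)] We bound the value function by comparison with the family of scale function expressions used in \cite{APP07,JMP,MP}. This type of comparison goes back to Loeffen \cite{Loeffen} and, for diffusions, to Dayanik and Karatzas \cite{DK}. It settles the case $\alpha\ge\alpha_c$.
\item[(2)] For $\alpha<\alpha_c$, we show that over a long range the value of paying is a straight line minus a periodic ripple of height of order $1/x$. The ripple is analogous to the sawtooth profile of periodic solutions of conservation laws \cite{Lax}.
\item[(3)] We show that successive instalments are almost equal, and deduce that the ripple has true kinks despite the noise between decision times. That a convex kink creates a waiting region is known in optimal stopping; see D\'ecamps et al.\ \cite{DMV}. Here the kinks are not in the data, and their existence and size have to be proved.
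\end{enumerate}

Section \ref{S2} sets up the problem, and Section \ref{S3} collects facts on scale functions and on a single waiting period. Section \ref{S4} treats $\alpha\ge\alpha_c$. For $\alpha<\alpha_c$, Section \ref{S5} estimates the value function and Section \ref{S6} locates and counts the bands. Routine proofs are in the appendices.

\section{Formulation of the problem}\label{S2}

Let $X$ be a spectrally negative L\'evy process with non-monotone paths and Laplace exponent $\psi$. We assume that $\mu:=\psi'(0+)>-\infty$. We write $\E_x$ for expectation when $X(0)=x$, and $\E=\E_0$. Let $T_1<T_2<\cdots$ be the arrival times of an independent Poisson process of intensity $r>0$, and let $(\mathcal H_t)$ be the usual filtration generated by both processes.

\subsection{Periodic dividends with a concave net payout}

A strategy consists of $\mathcal H_{T_i}$-measurable payments $l_i\ge0$ and a nondecreasing, right-continuous, adapted injection process $R$ with $R(0-)=0$. We require
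\[
U(t):=X(t)-\sum_{T_i\le t}l_i+R(t)\ge0\quad(t\ge0),\qquad \E_x\int_{[0,\infty)}\e^{-qt}\dd R(t)<\infty .
\]
Fix $q>0$, $\beta>1$ and $\alpha>0$. Let $u$ be concave and nondecreasing on $[0,\infty)$, with $u(0)=0$ and $u(l)\le l$. We assume $\sup u>\alpha$, as otherwise it is optimal never to pay. With $g:=u-\alpha$, the value function is
\[
v(x):=\sup\E_x\Big[\sum_{i\ge1}\e^{-qT_i}g(l_i)\mathbf 1_{\{l_i>0\}}-\beta\int_{[0,\infty)}\e^{-qt}\dd R(t)\Big],\qquad x\ge0 .
\]
Define
\[
\kappa:=\sup_{l>0}\frac{g(l)}{l}\in(0,1],\qquad c(l):=\kappa l-g(l).
\]
The function $c$ is convex and nonnegative. If $\alpha\ge\alpha_c$, then $\kappa=u'(\infty)$ and $c$ is nonincreasing. If $\alpha<\alpha_c$, then $\kappa>u'(\infty)$, the supremum is attained, and $c(l)\to\infty$ as $l\to\infty$.

\subsection{Payment bands}

Let $R^0(t):=\sup_{s\le t}(-X(s))^+$, so that $Y:=X+R^0$ is the process reflected at zero. Set
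\[
Pf(x):=\E_x\Big[\e^{-qT_1}f(Y(T_1))-\beta\int_{[0,T_1]}\e^{-qt}\dd R^0(t)\Big],\qquad
Mf(x):=\max_{0\le l\le x}\{g(l)+f(x-l)\}.
\]
Write $p:=q+r$ and $\delta:=r/p$. Both operators are monotone, and $P(f+k)=Pf+\delta k$ for constants $k$. Put
\[
\phi:=Mv,\qquad \hat v:=v\vee\phi,\qquad D:=\phi-v .
\]
Thus $D(x)$ is the advantage of paying over waiting at a decision time. A maximizer $l$ in the definition of $\phi(x)$ is called a \emph{best payment} at $x$, whatever the sign of $D(x)$. The next lemma is proved in Appendix \ref{AA}.

\begin{lemma}[Verification lemma]\label{ver}\leavevmode
\begin{enumerate}
\item[(i)] The functions $v,\phi,\hat v$ are nondecreasing and $\beta$-Lipschitz, and $v=P\hat v$. It is optimal to reflect at zero and to make a best payment at exactly those decision times at which $D\ge0$.
\item[(ii)] If $F$ is continuous with at most linear growth, $PF\le F$ and $MF\le F$, then $\hat v\le F$.
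\item[(iii)] Suppose that a strategy reflects at zero and pays exactly when the surplus is observed in a Borel set $A$. If it is optimal from $x=0$, then $\{D>0\}\subset A\subset\{D\ge0\}$ up to Lebesgue null sets.
\end{enumerate}
\end{lemma}

The connected components of $\{D>0\}$ are the \emph{payment bands}. A strategy as in (iii) with $A$ a half-line is a \emph{threshold strategy}. When needed, we extend $v,\phi,\hat v$ to $(-\infty,0)$ linearly with slope $\beta$.

\section{Preliminaries}\label{S3}

The three lemmas of this section are proved in Appendix \ref{AB}.

\subsection{Scale functions}

For $s>0$, let $\Phi(s)$ be the positive root of $\psi=s$. Let $W^{(s)}$ be the scale function, which vanishes on $(-\infty,0)$ and has Laplace transform $1/(\psi-s)$, and let $Z^{(s)}(x):=1+s\int_0^xW^{(s)}(y)\dd y$. We abbreviate
\[
W:=W^{(q)},\qquad Z:=Z^{(q)},\qquad \overline Z(x):=\int_0^xZ(y)\dd y,\qquad \rho:=\Phi(p).
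\]
Derivatives are taken from the right where necessary.

We use the following facts from \cite[Chapter 8]{Kyp}, \cite{Pis} and \cite{APP07}. The function $W$ is increasing and log-concave on $(0,\infty)$, with $W'/W\ge\Phi(q)$, and $W(0)=0$ when $X$ has unbounded variation. As $x\to\infty$, we have $W^{(s)}(x)\sim\Phi'(s)\e^{\Phi(s)x}$ and $Z(x)-qW(x)/\Phi(q)\to0$. If $\hat\tau_b$ is the first time that $X$ is more than $b$ below its running maximum, then
\begin{equation}\label{H}
H(b):=Z(b)-qW(b)^2/W'(b)=\E[\e^{-q\hat\tau_b}].
\end{equation}
For $\gamma\in\R$, define
\[
V_\gamma:=\beta(\overline Z+\mu/q)-\gamma Z .
\]
If $\tau_b$ is the first passage time of $Y$ above $b$, then for $0\le x\le b$,
\begin{equation}\label{exit}
\E_x[\e^{-s\tau_b}]=\frac{Z^{(s)}(x)}{Z^{(s)}(b)},\qquad
V_\gamma(x)=\E_x\Big[\e^{-q\tau_b}V_\gamma(b)-\beta\int_{[0,\tau_b]}\e^{-qt}\dd R^0(t)\Big].
\end{equation}
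Finally, for measurable $f\ge0$,
\begin{equation}\label{res}
\E_x\int_0^\infty\e^{-pt}f(Y(t))\dd t=\int_0^\infty\Big[\frac\rho p Z^{(p)}(x)\e^{-\rho y}-W^{(p)}(x-y)\Big]f(y)\dd y .
\end{equation}

\begin{lemma}\label{harm}
We have $PV_\gamma=V_\gamma$. If $f$ is measurable with at most linear growth and $f=V_\gamma$ on $[0,b]$, then
\[
Pf(x)-V_\gamma(x)=\delta\rho Z^{(p)}(x)\int_b^\infty\e^{-\rho y}(f-V_\gamma)(y)\dd y,\qquad 0\le x\le b .
\]
\end{lemma}

Let $\xi:=(\beta Z-\kappa)/(qW)$ on $(0,\infty)$. For $\kappa=1$ this is the function $\xi$ of \cite{MP}. Direct differentiation gives
\begin{equation}\label{xi}
V_\gamma'-\kappa=qW(\xi-\gamma),\qquad \xi'=\frac{W'}{qW^2}(\kappa-\beta H),
\end{equation}
and $\xi(\infty)=\beta/\Phi(q)$.

\begin{lemma}\label{shape}
Each of $\xi$ and $V'_\gamma$ is first nonincreasing and then nondecreasing on $(0,\infty)$, where either part may be empty. If $X$ has unbounded variation, then $H$ is strictly decreasing.
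\end{lemma}

\subsection{Estimates over one period}

Let $\ee$ be an independent exponential time of rate $p$. Then
\begin{equation}\label{Pe}
Pf(x)=\delta\,\E_x[f(Y(\ee))]-\beta\,\E_x[R^0(\ee)].
\end{equation}
Put $S:=X(\ee)-X(0)$, $\omega(z):=z^2\wedge|z|$ and $m_r:=p^2\Phi'(p)/\Phi(p)^2$. In all estimates we take $r\ge1$. Constants $C$, and those implicit in $O(\cdot)$, do not depend on $r$ or $x$.

\begin{lemma}\label{one}\leavevmode
\begin{enumerate}
\item[(i)] We have $r\E[S]=O(1)$, $r\E[\omega(S)]=O(1)$, $r\E|S|=2m_r+O(1)$ and $m_r=O(\sqrt r)$. As $r\to\infty$, $m_r$ tends to infinity if $X$ has unbounded variation, and stays bounded otherwise.
\item[(ii)] For $x\ge\alpha$ we have $r\E_x[R^0(\ee)]=O(1)$. For such $x$ and all $\beta$-Lipschitz $f$ on $\R$,
\begin{equation}\label{gen}
p(Pf-f)(x)=r\E[f(x+S)-f(x)]-qf(x)+O(1).
\end{equation}
\item[(iii)] Let $f,x$ be as in (ii), $\eta>0$ and $|k|,|h|\le\beta$. If $f(x+z)-f(x)\le kz+h|z|$ for $|z|\le\eta$, then
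\[
p(Pf-f)(x)\le2hm_r-qf(x)+C_\eta .
\]
The same holds with both inequalities reversed and $C_\eta$ replaced by $-C_\eta$.
\end{enumerate}
\end{lemma}

\section{Optimality of a threshold strategy for $\alpha\ge\alpha_c$}\label{S4}

\begin{theorem}\label{T1}
Suppose that $\alpha\ge\alpha_c$, and let $r>0$. There are $0\le b_1<b_2<\infty$ such that $D<0$ on $[0,b_2)$ and $D\ge0$ on $[b_2,\infty)$. Hence a threshold strategy is optimal. At each $x\ge b_2$ some best payment leaves a surplus of at most $b_1$, and of exactly $b_1$ if $u$ is linear.
\end{theorem}

\begin{proof}
\emph{Step 1: the value below the first payment point.} Let $b=b_2:=\inf\{x\ge0:D(x)\ge0\}$. Since $D(0)=-\alpha$, we have $b>0$. If $b=\infty$, then never paying is optimal, so $v\le0$ and $v$ has a finite limit. Then $\liminf_{x\to\infty}D(x)\ge\sup g>0$, a contradiction. Thus $b<\infty$, $D(b)=0$, and $\hat v=v$ on $[0,b]$.

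Choose $\gamma$ with $\int_b^\infty\e^{-\rho y}(\hat v-V_\gamma)\dd y=0$. Let $f$ equal $V_\gamma$ on $[0,b]$ and $\hat v$ elsewhere. On $[0,b]$, Lemma \ref{harm} gives
\[
|v-V_\gamma|=|P\hat v-Pf|\le\delta\sup_{[0,b]}|v-V_\gamma| .
\]
Hence $v=V_\gamma$ on $[0,b]$.

\emph{Step 2: a candidate for $\hat v$.} Put $w(x):=V_\gamma(x)-\kappa x$. Since $D(b)=0$, there is $y<b$ with
\begin{equation}\label{notrecord}
w(b)=w(y)-c(b-y)\le w(y).
\end{equation}
So the interval $I:=\{V_\gamma'\le\kappa\}=\{\xi\le\gamma\}$ meets $(0,b)$. Let $b_1:=\inf I<b$. By Lemma \ref{shape}, $V_\gamma$ is concave on $[0,b_1]$. The function $w$ is nonincreasing on $I$ and strictly increasing on either side of $I$. With \eqref{notrecord}, this gives $w\le w(b_1)$ on $[0,b]$. Define
\[
\varphi(x):=\max_{0\le y\le x\wedge b_1}\{g(x-y)+V_\gamma(y)\}=\kappa x+\max_{0\le y\le x\wedge b_1}\{w(y)-c(x-y)\}.
\]
Then $\varphi$ is concave, and $\varphi(x)-\kappa x$ is nondecreasing and at most $w(b_1)$.

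Let $F$ equal $V_\gamma$ on $[0,b]$ and $\varphi$ on $(b,\infty)$. As $c$ is nonincreasing, for $b_1<y\le x$ we have
\[
F(y)-\kappa y-c(x-y)\le w(b_1)-c(x-b_1).
\]
Hence $MF=\varphi$. In particular $\varphi=\phi\le v$ on $[0,b]$, with equality at $b$. Therefore $F$ is Lipschitz and $MF\le F\le\hat v$.

\emph{Step 3: a monotone average.} Let $\zeta:=(\beta Z-F')/(qW)$, so that
\begin{equation}\label{zeta}
(F-V_{\gamma_1})'=qW(\gamma_1-\zeta)\qquad\text{for every }\gamma_1\in\R .
\end{equation}
Write $\langle f\rangle_x$ for the average of $f$ over $[x,\infty)$ with weight $\e^{-\rho y}W(y)$. On $[0,b]$ we have $PF\le P\hat v=V_\gamma$. Lemma \ref{harm}, integration by parts and \eqref{zeta} then give $\gamma\le\langle\zeta\rangle_b$. On $(b,\infty)$, the function $\xi-\zeta=(F'-\kappa)/(qW)$ is nonnegative and nonincreasing. Thus
\begin{equation}\label{avg}
\gamma\le\langle\zeta\rangle_b\le\langle\xi\rangle_b,\qquad \langle\zeta\rangle_x-\zeta(x)\ge\langle\xi\rangle_x-\xi(x)\quad(x>b).
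\end{equation}
We claim that the last expression is nonnegative. Pick $y\in I\cap(0,b)$. If $\xi(x)>\xi(y)$, then $\xi$ is nondecreasing on $[x,\infty)$ and the claim is clear. Otherwise $\xi\le\xi(y)\le\gamma\le\langle\xi\rangle_b$ on $[b,x]$. Removing this interval cannot lower the average, so $\langle\xi\rangle_x\ge\langle\xi\rangle_b\ge\xi(x)$.

The derivative of $x\mapsto\langle\zeta\rangle_x$ is a positive multiple of $\langle\zeta\rangle_x-\zeta(x)$. Hence this function is nondecreasing on $[b,\infty)$.

\emph{Step 4: verification.} Fix $x>b$ and put $\gamma_1:=\langle\zeta\rangle_x$. Since $\zeta=\gamma$ on $(0,b)$, Step 3 shows that $\zeta\le\gamma_1$ a.e.\ on $(0,x)$. By \eqref{zeta}, $F-V_{\gamma_1}$ is nondecreasing on $[0,x]$. It equals $\gamma_1-\gamma\ge0$ at zero, so $k:=(F-V_{\gamma_1})(x)\ge0$.

Let $f$ equal $V_{\gamma_1}$ on $[0,x]$ and $F-k$ elsewhere. Then $F\le f+k$. Integration by parts and the choice of $\gamma_1$ give $\int_x^\infty\e^{-\rho y}(f-V_{\gamma_1})\dd y=0$. By Lemma \ref{harm},
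\[
PF(x)\le Pf(x)+\delta k=V_{\gamma_1}(x)+\delta k\le F(x).
\]
Thus $PF\le F$ everywhere, and Lemma \ref{ver}(ii) yields $\hat v=F$. On $[b,\infty)$ we obtain $v\le\hat v=\varphi\le\phi\le\hat v$. So $D\ge0$ and $\phi=\varphi$ there. If $u$ is linear, then $c$ is constant and the maximum defining $\varphi$ is attained at $y=b_1$.
\end{proof}

\section{The value function for $\alpha<\alpha_c$}\label{S5}

In this section and the next we work under the following assumption.

\begin{assump}\label{A}
The process $X$ has unbounded variation, $0<\alpha<\alpha_c$, and $u\in C^2([0,\infty))$ with $u''$ negative and bounded.
\end{assump}

Now $g(l)/l$ has a unique maximizer $l_*$. We have $\kappa=u'(l_*)$ and $c(l_*)=c'(l_*)=0$. With $a:=c''(l_*)=|u''(l_*)|$, definition \eqref{Nr} reads
\begin{equation}\label{Nm}
a\,m_r=q\kappa N_r^2 .
\end{equation}
By Lemma \ref{one}(i), $N_r\to\infty$ and $N_r=O(r^{1/4})$. We first select a member of the family $V_\gamma$ that does not depend on $r$. Let
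\begin{equation}\label{gstar}
\gamma^*:=\inf_{0\le y<x}\frac{\beta[\overline Z(x)-\overline Z(y)]-g(x-y)}{Z(x)-Z(y)}\ge0,\qquad V:=V_{\gamma^*}.
\end{equation}
By definition, $MV\le V$.

\begin{lemma}\label{limit}
There are $0\le\underline b<\overline b$ with $V(\overline b)-V(\underline b)=g(\overline b-\underline b)$. There are also $0<y_0<y_1$ such that $V'>\kappa$ on $(0,y_0)$ and $V'<\kappa$ on $(y_0,y_1)$. Moreover, $y_0<\overline b$ and $\beta H(y_1)<\kappa$.
\end{lemma}

\begin{proof}
For $\gamma=\beta/\Phi(q)$ we have $V_\gamma'\to0$, so $V_\gamma(y+l_*)-V_\gamma(y)<g(l_*)$ for large $y$. Hence $\gamma^*<\beta/\Phi(q)$.

Take $\gamma\in(\gamma^*,\beta/\Phi(q))$. The ratio in \eqref{gstar} is at most $\gamma$ exactly on the closed set
\[
\{(y,x):0\le y\le x,\ V_\gamma(x)-V_\gamma(y)\le g(x-y)\}.
\]
This set misses the diagonal because $g(0)<0$. It is bounded because $V_\gamma'\to\infty$ and $g(l)<l$. So the infimum is attained at some pair $(\underline b,\overline b)$.

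By \eqref{xi} and Lemma \ref{shape}, $\xi$ decreases strictly from $\xi(0+)=\infty$ and then increases strictly to $\beta/\Phi(q)>\gamma^*$. Since $V(\overline b)-V(\underline b)\le\kappa(\overline b-\underline b)$, we must have $\xi<\gamma^*$ somewhere in $(\underline b,\overline b)$. Let $(y_0,y_1):=\{\xi<\gamma^*\}$. The remaining claims follow from \eqref{xi}.
\end{proof}

Define
\[
\Lambda(x):=V(y_0)+\kappa(x-y_0),\qquad d:=\Lambda-\phi,\qquad \Delta(x):=\operatorname{dist}(x,\,y_0+l_*\mathbb Z).
\]
Since $\Lambda-v=d+D$, the definition of $\phi$ can be written as
\begin{equation}\label{chain}
d(x)\le c(l)+d(x-l)+D(x-l),\qquad 0\le l\le x,
\end{equation}
with equality exactly when $l$ is a best payment at $x$.

\begin{prop}\label{ripple}
We have $\hat v\le\Lambda$ and $D(x)\le Cx/r$ for all $x\ge0$. Moreover,
\begin{equation}\label{profile}
x\,d(x)=\frac{al_*}{2}\Delta(x)^2+o(1)+O(x^3/r),
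\end{equation}
where $o(1)\to0$ as $x\to\infty$, uniformly in $r\ge1$.
\end{prop}

\begin{proof}
\emph{Step 1: upper bound for $\hat v$.} Let $0<A<al_*/2$. Let $s\ge0$ be smooth, $l_*$-periodic and $1$-Lipschitz, and let it vanish near $y_0$. Mollifying $(\Delta-\eta)^+$ for small $\eta$ gives such functions arbitrarily close to $\Delta$. For a large constant $K$, independent of $r$, put
\[
\chi(x):=\frac{A\,s(x)^2}{x+K},\qquad G:=\Lambda-\chi,\qquad \Psi:=V\wedge G .
\]
Note that $\chi,\chi',\chi''$ are uniformly $O(1/K)$.

Since $s(x)\le s(x-l)+|l-l_*|$, the Cauchy--Schwarz inequality gives
\[
\chi(x)\le\chi(x-l)+A(l-l_*)^2/l,\qquad 0<l\le x .
\]
The last term is at most $c(l)$ in a neighbourhood of $l_*$. Outside that neighbourhood, $c\ge\sup\chi$ once $K$ is large. Hence $\chi(x)\le\chi(x-l)+c(l)$ for $0\le l\le x$, which says that $MG\le G$. It follows that $M\Psi\le\Psi$.

By Lemma \ref{limit}, $V<\Lambda$ on $[0,y_1]\setminus\{y_0\}$. As $\chi$ vanishes near $y_0$, we get $V\le G$ on $[0,y_1]$ for large $K$. Also, for large $K$, the function $\zeta:=(\beta Z-G')/(qW)$ satisfies
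\[
\zeta'=\frac{W'}{qW^2}\Big(\kappa-\beta H-\chi'+\chi''\frac{W}{W'}\Big)>0\qquad\text{on }[y_1,\infty),
\]
because $\beta H\le\beta H(y_1)<\kappa$ and $W/W'\le1/\Phi(q)$ there.

We now check that $P\Psi(x)\le\Psi(x)$. If $\Psi(x)=V(x)$, this follows from $P\Psi\le PV=V$. Suppose that $G(x)<V(x)$. Since $(V-G)'=qW(\zeta-\gamma^*)$, there is $y_2\in[y_1,x)$ such that $\Psi=V$ on $[0,y_2]$, while $\Psi=G$ and $\zeta\ge\gamma^*$ on $[y_2,\infty)$. Take $\gamma:=\zeta(x)$. Then $\Psi-V_\gamma$ starts from $\gamma-\gamma^*\ge0$, is nondecreasing on $[0,x]$, and is nonincreasing afterwards. So $\Psi\le V_\gamma+k$ for some $k\ge0$, with equality at $x$, and
\[
P\Psi(x)\le V_\gamma(x)+\delta k\le\Psi(x).
\]
By Lemma \ref{ver}(ii), $\hat v\le\Psi$. In particular $\hat v\le V$, $\hat v\le\Lambda$ and $d\ge\chi$. Letting $A\uparrow al_*/2$ and $s\to\Delta$ proves the lower bound in \eqref{profile}.

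\emph{Step 2: upper bound for $D$.} Suppose $D(x)>0$ and let $l$ be a best payment. Then $g(l)>v(x)-v(x-l)\ge0$, so $x\ge l>\alpha$. For $|z|\le\alpha$ we have $\phi(x+z)\ge g(l+z)+v(x-l)$. Since $u''$ is bounded and $\phi$ is Lipschitz,
\[
\phi(x+z)-\phi(x)\ge u'(l)z-C\omega(z),\qquad z\in\R .
\]
As $v\ge P\phi$, Lemma \ref{one} gives $pD(x)\le p(\phi-P\phi)(x)\le q\Lambda(x)+C\le Cx$.

\emph{Step 3: lower bound for $\phi$.} One may pay nothing until $\tau_{\overline b}$ and act optimally afterwards. By \eqref{exit}, this gives
\[
0\le(V-v)(y)\le\frac{Z(y)}{Z(\overline b)}(V-v)(\overline b),\qquad 0\le y\le\overline b .
\]
Step 2 gives $v(\overline b)\ge g(\overline b-\underline b)+v(\underline b)-C/r$, that is, $(V-v)(\overline b)\le(V-v)(\underline b)+C/r$. Since $Z(\underline b)<Z(\overline b)$, we conclude that $V-v\le C/r$ on $[0,\overline b]$. In particular $(d+D)(y_0)\le C/r$.

For large $x$, let $n$ be a nearest integer to $(x-y_0)/l_*$. Apply \eqref{chain} $n$ times with $l=(x-y_0)/n=l_*\pm\Delta(x)/n$. By Step 2,
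\[
d(x)\le n\,c\big(l_*\pm\Delta(x)/n\big)+Cx^2/r .
\]
Taylor's formula gives the upper bound in \eqref{profile}.
\end{proof}

\section{Location and number of the payment bands}\label{S6}

Let $z_n:=y_0+(n+\frac12)l_*$ be the midpoints of the lattice $y_0+l_*\mathbb Z$. They do not depend on $r$.

\begin{theorem}\label{T2}
Let Assumption \ref{A} hold, and let $\varepsilon\in(0,1)$ and $\eta>0$. There are $n_0$ and $r_0$ such that, for all $r\ge r_0$:
\begin{enumerate}
\item[(i)] for every integer $n$ with $n_0\le n\le(1-\varepsilon)N_r$, we have $D<0$ at some point of $[z_n-\eta,z_n+\eta]$;
\item[(ii)] $D(x)>0$ if $x\ge\varepsilon N_r$ and $|x-z_n|\ge\eta$ for all $n$;
\item[(iii)] $D(x)>0$ if $x\ge(1+\varepsilon)l_*N_r$.
\end{enumerate}
\end{theorem}

\begin{coro}\label{count}
Let Assumption \ref{A} hold and let $r\to\infty$. The number of payment bands of length at least $l_*/2$ is asymptotic to $N_r$, and $\sup\{x:D(x)<0\}\sim l_*N_r$. If an optimal strategy as in Lemma \ref{ver}(iii) pays on a union of intervals, it uses at least $(1-o(1))N_r$ of them. In particular, no threshold strategy is optimal for large $r$.
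\end{coro}

Together with Theorem \ref{T1}, this gives an exact criterion. For $X$ of unbounded variation and $u''$ continuous, negative and bounded, a threshold strategy is optimal for every $r$ if and only if $\alpha\ge\alpha_c$.

The proof of Theorem \ref{T2} rests on two auxiliary results, which we prove at the end of the section. The first describes best payments, and with them the slope of $\phi$.

\begin{prop}\label{pay}\leavevmode
\begin{enumerate}
\item[(i)] For every $B>0$ there are $x_B$ and $C_B$ such that, for a.e.\ $x\in[x_B,B\sqrt r]$,
\[
|\phi'(x)-\kappa|\le C_B\big(x^{-1}+\sqrt{x/r}\big)\log x .
\]
\item[(ii)] If $x\le r^{3/10}$ and $l$ is a best payment at $x$, there is $\lambda\in y_0+l_*\mathbb Z$ such that
\[
|x-\lambda|\le\Delta(x)+o(1),\qquad l=l_*+\frac{l_*(x-\lambda)+o(1)}{x}.
\]
If $\phi$ is differentiable at $x$, then $\phi'(x)=\kappa-[al_*(x-\lambda)+o(1)]/x$. Here $o(1)\to0$ as $x\to\infty$, uniformly in $r$ and $l$.
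\end{enumerate}
\end{prop}

The second is a test for the sign of $D$. Put $Q:=p(P\phi-\phi)$ and $D^-:=(-D)^+$. Since $\hat v=\phi+D^-$ and $v=P\hat v$, equation \eqref{Pe} gives
\begin{equation}\label{DQ}
-D(x)=Q(x)/p+\delta\,\E_x[D^-(Y(\ee))].
\end{equation}

\begin{lemma}\label{test}
If $Q(x)>0$, then $D(x)<0$. For every $\eta\in(0,1]$ there is $K_\eta$, independent of $r$, such that $D(x)>0$ whenever $x\ge\alpha+1$ and $Q<-K_\eta$ on $[x-\eta,x+\eta]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T2}]
The statements become stronger as $\eta$ decreases, so assume $\eta\le1$ and $8\eta\le\varepsilon l_*$.

(i) Take $n_0$ large, then $r$ large, and let $n_0\le n\le(1-\varepsilon)N_r$. Since $N_r=O(r^{1/4})$, Proposition \ref{pay}(ii) applies on $I_n:=[z_n-2\eta,z_n+2\eta]$, where $\lambda=z_n\pm l_*/2$. With $h:=(l_*/2-3\eta)/n$, every best payment at a point of $I_n$ is therefore of one of two kinds:
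\[
\text{\emph{large}: }\ \lambda=z_n-l_*/2,\ \ l\ge l_*+h;\qquad\quad
\text{\emph{small}: }\ \lambda=z_n+l_*/2,\ \ l\le l_*-h .
\]
Only large payments occur for $x\le z_n-\eta$, and only small ones for $x\ge z_n+\eta$.

We show that the kind changes only once. Let $x<x'$, and let $y,y'$ be the surpluses left by best payments at $x,x'$. If $y>y'$, both are feasible at both points. Adding the two optimality inequalities then gives
\[
g(x-y)+g(x'-y')\ge g(x-y')+g(x'-y),
\]
which contradicts strict concavity. Hence $y\le y'$, so the payments satisfy $l'\le l+x'-x$. If $l$ is small, $x'\in I_n$ and $x'-x<2h$, it follows that $l'$ is small. By iteration, all best payments further to the right in $I_n$ are small.

Thus there is $\hat z\in[z_n-\eta,z_n+\eta]$ such that, within $I_n$, best payments are large to the left of $\hat z$ and small to its right. Integrating the formula for $\phi'$, we obtain
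\[
\phi(\hat z+z)-\phi(\hat z)\ge\kappa z+\frac{a(l_*/2-4\eta)}{n}|z|,\qquad |z|\le\eta .
\]
Lemma \ref{one}(iii), the bound $\phi\le\Lambda$ and \eqref{Nm} give
\[
Q(\hat z)\ge q\kappa\Big[(l_*-8\eta)\frac{N_r^2}{n}-l_*n\Big]-C_\eta\ge q\kappa l_*\varepsilon N_r-C_\eta>0
\]
for large $r$. By Lemma \ref{test}, $D(\hat z)<0$.

(ii) and (iii). We first treat very large $x$. By \eqref{gen}, for $x\ge\alpha$,
\begin{equation}\label{crude}
p(v-\hat v)(x)\le\beta r\E|S|+C-q\hat v(x)\le C_0\sqrt r-q\hat v(x).
\end{equation}
Fix $B>C_0/(q\kappa)$. For $x\ge B\sqrt r$, \eqref{profile} gives $\hat v(x)\ge\phi(B\sqrt r)\ge\kappa B\sqrt r-C$. So for large $r$ we have $v(x)<\hat v(x)$, that is, $D(x)>0$.

It remains to show that $Q(x)\to-\infty$ as $r\to\infty$, uniformly over those $x\le2B\sqrt r$ that satisfy the hypothesis of (ii) or (iii). Applying this with $\varepsilon/2$ and $\eta/2$, and then using Lemma \ref{test}, completes the proof. In this range $\phi(x)\ge\kappa x-C$. We apply Lemma \ref{one}(iii) in three cases.

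\emph{Case 1: $\varepsilon N_r\le x\le r^{3/10}-1$ and $|x-z_n|\ge\eta$ for all $n$.} On $[x-\eta/2,x+\eta/2]$, the point $\lambda$ of Proposition \ref{pay}(ii) is the lattice point nearest to $x$. With $k:=\kappa-al_*(x-\lambda)/x$, we have $\phi'(x+z)=k-al_*z/x+o(1/x)$ for a.e.\ $|z|\le\eta/2$. So $\phi(x+z)-\phi(x)\le kz+o(1/x)|z|$ for such $z$, and
\[
Q(x)\le o(N_r^2/x)-q\kappa x+C_\eta\le-(q\kappa\varepsilon-o(1))N_r .
\]

\emph{Case 2: $(1+\varepsilon)l_*N_r\le x\le r^{3/10}-1$.} Since $\Delta\le l_*/2$, we have $|\phi'-\kappa|\le(al_*^2/2+o(1))/x$ a.e.\ on $[x-1,x+1]$. Hence
\[
Q(x)\le q\kappa\Big[(l_*^2+o(1))\frac{N_r^2}{x}-x\Big]+C\le-(q\kappa l_*\varepsilon-o(1))N_r .
\]

\emph{Case 3: $r^{3/10}-1\le x\le2B\sqrt r$.} Now $m_r\le C\sqrt r\le Cx^{5/3}$, and Proposition \ref{pay}(i) gives
\[
Q(x)\le C\big(\sqrt r/x+\sqrt x\big)\log x-q\kappa x+C\le Cx^{2/3}\log x-q\kappa x .
\]
All three bounds tend to $-\infty$ uniformly.
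\end{proof}

\begin{proof}[Proof of Corollary \ref{count}]
Take $\eta<l_*/8$. For $\varepsilon N_r/l_*\le n\le(1-\varepsilon)N_r$, the intervals $[z_n+\eta,z_{n+1}-\eta]$ lie in $\{D>0\}$ and are separated by nonempty open subsets of $\{D<0\}$. Letting $\varepsilon\downarrow0$ gives the lower bound on the number of bands. With Lemma \ref{ver}(iii), it also gives the claim on optimal strategies.

At most $4\varepsilon N_r/l_*$ bands meet $[0,\varepsilon N_r]$ in an interval of length at least $l_*/4$. Every other band of length at least $l_*/2$ meets, and so contains, a component of the set of points covered by (ii) and (iii). That set has at most $(1+\varepsilon)N_r+O(1)$ components. This gives the upper bound. The asymptotics of $\sup\{x:D(x)<0\}$ follow from (i) and (iii).
\end{proof}

\begin{rem}
If $X$ has Gaussian coefficient $\sigma>0$, then $\psi(\theta)\sim\sigma^2\theta^2/2$ and $\psi'(\theta)\sim\sigma^2\theta$. So $m_r\sim\sigma\sqrt{r/8}$, which gives \eqref{example}. If $X$ is stable of index $\varsigma\in(1,2)$, with or without drift, then $N_r$ is of order $r^{(\varsigma-1)/(2\varsigma)}$. Both regimes occur for $u(l)=(1-\nu)l+\nu(1-\e^{-l})$ with $0<\nu<1$. This is a tax whose marginal rate rises from $0$ to $\nu$, and it has $\alpha_c=\nu$.
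\end{rem}

\begin{rem}
Unbounded variation is needed for the waiting region to spread without bound. Setting aside $nl_*$ and paying it out at the first $n$ decision times shows that $v(nl_*)\ge g(l_*)\sum_{i=1}^n\delta^i-C$. If $X$ has bounded variation, $r\E|S|$ is bounded. The first inequality in \eqref{crude} then gives $D>0$ on a fixed half-line for all large $r$. We also note that Corollary \ref{count} gives no upper bound on the number of short bands, and does not estimate the value lost by a threshold strategy.
\end{rem}

We finish by proving the two auxiliary results. Both use the elementary inequality
\begin{equation}\label{bump}
\big((z_0+z)^2\wedge1\big)-z_0^2\le2z_0z+3\omega(z),\qquad |z_0|\le1,\ z\in\R .
\end{equation}

\begin{proof}[Proof of Lemma \ref{test}]
The first claim is immediate from \eqref{DQ}. For the second, suppose $D(x)\le0$ and let $\chi(y):=2\alpha\big(\eta^{-2}(y-x)^2\wedge1\big)$. The choice $l=0$ shows that $-D\le\alpha$. Hence $-D-\chi$ attains a maximum $k\ge0$ at some $x_1$ with $|x_1-x|<\eta$. Then $D^-\le k+\chi$, and \eqref{DQ} gives
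\[
k+\chi(x_1)\le Q(x_1)/p+k+\E_{x_1}[\chi(Y(\ee))].
\]
Since $Y(\ee)=x_1+S+R^0(\ee)$, inequality \eqref{bump} and Lemma \ref{one} give $\E_{x_1}[\chi(Y(\ee))]-\chi(x_1)\le K_\eta/p$ for a suitable constant $K_\eta$. Thus $Q(x_1)\ge-K_\eta$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pay}]
Each estimate in Steps 1--4 is asserted for every fixed $B$ and all $x\le B\sqrt r$ above a level that does not depend on $r$. This level and the constants may depend on $B$. An estimate can thus be used on $[x/2,x+1]$ by applying it with $B+1$.

\emph{Step 1: first bounds.} Let $J(x)$ be the largest value of $|l-l_*|$ over best payments $l$ at $x$. Since $d+D=\Lambda-v\ge0$, equality in \eqref{chain}, together with \eqref{profile}, shows that best payments satisfy
\[
c(l)\le d(x)\le C(x^{-1}+x^2/r)\le C .
\]
So they lie in a fixed interval $[0,L]$ with $L\ge l_*$. On this interval $c''$ has a positive lower bound, and therefore
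\begin{equation}\label{J0}
J(x)^2\le C\,d(x)\le C(x^{-1}+x^2/r).
\end{equation}
If $l>0$ is a best payment at $x$, then $\phi(x+z)\ge g(l+z)+v(x-l)$ for $|z|\le l$, with equality at $z=0$. So $\phi'(x)=u'(l)$ if $\phi$ is differentiable at $x$. If $l=0$ is a best payment, then $J(x)\ge l_*$. In both cases,
\begin{equation}\label{env}
|d'(x)|=|\phi'(x)-\kappa|\le CJ(x)\qquad\text{a.e.}
\end{equation}

\emph{Step 2: the gain from waiting.} We claim that
\begin{equation}\label{gain}
|D(x)|\le\frac Cx\sup_{|y-x|\le1}J(y)^2+\frac{Cx}{r}.
\end{equation}
By Proposition \ref{ripple}, only $D^-$ needs to be bounded. For a small constant $\theta>0$, consider
\[
y\longmapsto\hat v(y)-\Lambda(y)-\theta x\big((y-x)^2\wedge1\big),\qquad y\in\R .
\]
This function is at least $-d(x)\ge-C$ at $y=x$, and at most $-\theta x$ for $|y-x|\ge1$. So for large $x$ it attains its maximum at some $x_1=x+z_0$ with $|z_0|<1$. By \eqref{bump},
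\[
\hat v(x_1+z)-\hat v(x_1)\le\kappa z+\theta x\big(2z_0z+3\omega(z)\big),\qquad z\in\R .
\]
Lemma \ref{one} now gives $p(v-\hat v)(x_1)\le C\theta x+C-q\kappa x$, with $C$ independent of $\theta$. This is negative if $\theta$ is small and $x$ is large. Then $\hat v(x_1)=\phi(x_1)$, and comparing the values at $x$ and $x_1$ yields
\[
D^-(x)=\hat v(x)-\phi(x)\le d(x)-d(x_1)-\theta xz_0^2 .
\]
Using \eqref{env} and maximizing over $z_0$ proves \eqref{gain}.

\emph{Step 3: successive best payments are almost equal.} Let $j$ be the largest power of two with $jL\le x/2$, so that $j>x/(4L)$. Put $x_0:=x$ and $x_i:=x_{i-1}-l_i$ for $i\le j$, where $l_i$ is any best payment at $x_{i-1}$. All these points lie in $[x/2,x]$. Write
\[
\bar l_n:=\frac{l_1+\dots+l_n}{n},\qquad D^*:=\sup_{[x/2,x]}|D| .
\]
Along this sequence \eqref{chain} is an equality. Along $n$ equal steps from $x$ to $x_n$ it is an inequality. Hence, for $n\le j$,
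\begin{equation}\label{two}
\sum_{i\le n}c(l_i)-nD^*\le d(x)-d(x_n)\le n\,c(\bar l_n)+nD^* .
\end{equation}
By strong convexity of $c$ on $[0,L]$, it follows that $\sum_{i\le n}(l_i-\bar l_n)^2\le CnD^*$. For even $n$, this implies $|\bar l_{n/2}-\bar l_n|\le C\sqrt{D^*}$. Summing over $n=2,4,\dots,j$ gives
\begin{equation}\label{straight}
|l_1-\bar l_j|\le C\sqrt{D^*}\log x .
\end{equation}
The left inequality in \eqref{two} and Jensen's inequality also give
\begin{equation}\label{block}
j\,c(\bar l_j)+d(x_j)\le d(x)+jD^* .
\end{equation}
Since $d\ge0$, the last two displays imply
\begin{equation}\label{J}
J(x)\le C\sqrt{D^*}\log x+C\sqrt{d(x)/x}.
\end{equation}

\emph{Step 4: proof of (i).} Inserting \eqref{J0} in \eqref{gain} gives $D^*\le C(x^{-2}+x/r)$. Then \eqref{J} gives
\[
J(x)\le C\big(x^{-1}+\sqrt{x/r}\big)\log x ,
\]
which proves (i) by \eqref{env}. Inserting this improved bound in \eqref{gain} gives
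\begin{equation}\label{Dfinal}
D^*\le C\big(x^{-3}\log^2x+x/r\big).
\end{equation}

\emph{Step 5: proof of (ii).} Let $x\le r^{3/10}$. Then $x^3/r\le x^{-1/3}$, and \eqref{Dfinal} gives $D^*\le Cx^{-7/3}$. So $jD^*=o(1/x)$, and $l_1=\bar l_j+o(1/x)$ by \eqref{straight}. Put
\[
h:=j(\bar l_j-l_*),\qquad t:=jl_*/x\in\big[l_*/(4L),\,1/2\big].
\]
By \eqref{block} we have $h^2/j\le C/x$, so $h$ is bounded. Also $x_j=x-jl_*-h=(1-t)x-h$. Choose a lattice point $\lambda$ with $|x-h-\lambda|=\Delta(x-h)=\Delta(x_j)$, and let $z:=x-\lambda$.

Multiply \eqref{block} by $2x/(al_*)$. Expanding $c$ at $l_*$ and using \eqref{profile} at $x$ and $x_j$, we obtain
\[
z^2+\frac{(h-tz)^2}{t(1-t)}=\frac{h^2}{t}+\frac{(z-h)^2}{1-t}\le\Delta(x)^2+o(1).
\]
Since $|z|\ge\Delta(x)$, this forces $|z|=\Delta(x)+o(1)$ and $h=tz+o(1)$. Therefore
\[
l_1-l_*=\frac hj+o(1/x)=\frac{l_*z+o(1)}{x}.
\]
The formula for $\phi'(x)=u'(l_1)$ follows from $u''(l_*)=-a$.
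\end{proof}

\appendix

\section{Proof of Lemma \ref{ver}}\label{AA}

Consider the continuous functions on $[0,\infty)$ with finite norm $\sup_x|f(x)|/(K+x)$. The map $f\mapsto f\vee Mf$ is nonexpansive in this norm. Since $\E_x[Y(\ee)]\le x+1/\rho$, equation \eqref{Pe} shows that $\mathcal Tf:=P(f\vee Mf)$ is a monotone contraction for large $K$. Let $\tilde v$ be its fixed point.

The closed class of nondecreasing $\beta$-Lipschitz functions is invariant under $M$ and $P$. To see this, let $f$ be in the class and let $x<x'$. Clearly $Mf(x)\le Mf(x')$. If retaining $y'$ attains $Mf(x')$, then retaining $(y'-x'+x)^+$ at $x$ shows that $Mf(x')-Mf(x)\le\beta(x'-x)$. For $P$, drive the reflected processes from $x$ and $x'$ by the same path. Their gap is nonnegative and nonincreasing, and its decrease equals the extra capital injected into the lower process. So $0\le Pf(x')-Pf(x)\le\beta(x'-x)$. Hence $\tilde v$, $M\tilde v$ and $\tilde f:=\tilde v\vee M\tilde v$ belong to this class.

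Take any strategy. On $[0,T_1]$ we have $R\ge R^0$, by minimality of reflection. Therefore
\begin{align}
g(l_1)\mathbf 1_{\{l_1>0\}}+\tilde v(U(T_1))&\le\tilde f(U(T_1)+l_1)\le\tilde f(Y(T_1))+\beta(R-R^0)(T_1),\label{slack}\\
\int_{[0,T_1]}\e^{-qt}\dd(R-R^0)(t)&\ge\e^{-qT_1}(R-R^0)(T_1),\notag
\end{align}
where the second line follows by integration by parts. Using $\tilde v=P\tilde f$ and repeating the argument on each period, we obtain
\[
\tilde v(x)\ge\E_x\Big[\sum_{i\le n}\e^{-qT_i}g(l_i)\mathbf 1_{\{l_i>0\}}-\beta\int_{[0,T_n]}\e^{-qt}\dd R(t)+\e^{-qT_n}\tilde v(U(T_n))\Big].
\]
As $\tilde v\ge\tilde v(0)$ and $g\ge-\alpha$, letting $n\to\infty$ gives $\tilde v\ge v$.

Now reflect at zero, and pay the largest maximizer in $M\tilde v$ whenever $M\tilde v\ge\tilde v$. This strategy is admissible, since its expected discounted injections in each period are at most those from zero. It gives equality above for every $n$. The last term vanishes in the limit because $0\le U\le Y$. Thus $\tilde v=v$, which proves (i).

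For $F$ as in (ii) we have $\mathcal TF\le F$. So $v=\lim\mathcal T^nF\le F$ and $\phi\le MF\le F$. Finally, an optimal strategy must attain equality in \eqref{slack} almost surely. From $x=0$, the variable $Y(T_1)$ is exponentially distributed, and (iii) follows. \qed

\section{Proofs of Lemmas \ref{harm}--\ref{one}}\label{AB}

\begin{proof}[Proof of Lemma \ref{harm}]
By \eqref{exit} and the Markov property, the process $\e^{-qt}V_\gamma(Y(t))-\beta\int_{[0,t]}\e^{-qs}\dd R^0(s)$, stopped at $\tau_b$, is a uniformly integrable martingale. Evaluate it at $T_1$ and let $b\to\infty$. The boundary term $V_\gamma(b)Z^{(p)}(x)/Z^{(p)}(b)$ tends to zero, because $V_\gamma(b)=O(\e^{\Phi(q)b})$ and $\rho>\Phi(q)$. For the same reason, \eqref{res} shows that $\e^{-qT_1}V_\gamma(Y(T_1))$ is integrable. Hence $PV_\gamma=V_\gamma$. The second claim follows by applying \eqref{res} to $f-V_\gamma$.
\end{proof}

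\begin{proof}[Proof of Lemma \ref{shape}]
By \eqref{H}, $H$ is nonincreasing, so the claim for $\xi$ follows from \eqref{xi}. The claim for $V_\gamma'$ follows from $V_\gamma''=qW'(\beta W/W'-\gamma)$ and log-concavity.

A real L\'evy process of unbounded variation, started from zero, stays in any given neighbourhood of zero during $[0,1]$ with positive probability \cite{Simon}. For $0<b<b'$, apply this to $X(t)+t(b+b')/2$ and the neighbourhood of radius $(b'-b)/5$. On the resulting event, $\hat\tau_b\le1<\hat\tau_{b'}$. Thus $H(b)>H(b')$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{one}]
Write $X-X(0)=X_1+X_2$, where $X_1$ is a square-integrable L\'evy martingale and $X_2$ is a drift plus an integrable compound Poisson process. Let $X_i^*:=\sup_{t\le\ee}|X_i(t)|$ and $X^*:=X_1^*+X_2^*$. By Doob's inequality,
\[
\E[\omega(X^*)]\le4\E[(X_1^*)^2]+2\E[X_2^*]=O(1/r).
\]
This bounds $\E[\omega(S)]$. It also bounds $\E_x[R^0(\ee)]$ for $x\ge\alpha$, since then $R^0(\ee)\le(X^*-\alpha)^+\le C\omega(X^*)$. Equation \eqref{gen} now follows from \eqref{Pe}.

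We have $\E[S]=\mu/p$, and $S$ has density $p\Phi'(p)\e^{-\rho y}$ on $(0,\infty)$ by \cite[Corollary 8.9]{Kyp}. Hence $p\E|S|=2m_r-\mu$. Note that $m_r=(p/\rho)^2/\psi'(\rho)$. As $\psi$ is convex and $\psi'$ is concave,
\[
p/\rho\le\psi'(\rho)\le2p/\rho-\mu .
\]
The ratio $p/\rho=\psi(\rho)/\rho$ is $O(\sqrt r)$ because $\psi(\rho)=O(\rho^2)$. It tends to infinity if $X$ has unbounded variation and is bounded otherwise. This proves (i) and (ii).

For (iii), the Lipschitz property extends the assumed inequality to all $z\in\R$, at the cost of a term $C_\eta\omega(z)$. The claim then follows from (i) and \eqref{gen}.
\end{proof}

\end{document}
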